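# Compressing Adam via Count-Min Sketches: A Tight Trade-off between Memory and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers store a second-moment estimate for each of the $d$ parameters of a model. Spring, Kyrillidis, Mohan and Shrivastava replaced this vector with a Count-Min Sketch. Their convergence bound assumes bounded gradients, has a sketching term of order $d^2/w$ for width $w$, and needs a depth that grows with the number of iterations $T$. We determine the worst-case rate of the same optimizer up to absolute constants, for large $T$ and without bounded gradients. Stationarity is measured in a family of norms, indexed by $k$, that runs from $\ell_2$ at $k=1$ to $\ell_1$ at $k=d$. With $m$ counters, the best sketch needs $\Theta(\min\{k,\,1+k\log(2d/k)/m\}^2)$ times as many iterations as the uncompressed optimizer. The lower bound holds for every learning rate, decay rate and stabilizer. Hence $O(k\log(2d/k))$ counters preserve the uncompressed rate. A sketch made of a single partition, the structure covered by the sharpest earlier analyses, loses a factor $\Theta(\min\{k,d/m\}^2)$.

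## 1 Introduction

The size of a trainable model is often limited by accelerator memory, and much of that memory holds optimizer state. Adam [12] keeps a moving average of the squared gradient for every parameter, and uses it to give each parameter its own learning rate.

Spring et al. [19] store these averages in a Count-Min Sketch. Their main theorem treats Adam without a first moment. It bounds the expected squared gradient by the bound for the uncompressed method plus a sketching term. The theorem requires depth $\Theta(\log(dT/\delta))$, although a depth of three to five works in their experiments. It does not say how much slowdown is unavoidable.

Later work gives much sharper guarantees when the parameters are split into disjoint blocks with one accumulator each [18, 21]. Such a partition is a sketch of depth one. These analyses do not cover the minimum over overlapping counters that a deeper sketch computes.

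We show that the overlap can give a polynomial gain, and we find its order. Our upper bound holds for arbitrary hash functions and depends on them through one combinatorial quantity. A matching lower bound shows that no choice of hash functions or constant hyperparameters does better.

In the $k$-th norm, **$O(k\log(2d/k))$ counters match the uncompressed optimizer**. For $k=\sqrt d$, a depth-one sketch with the same memory needs **$\Omega(d/\log^2 d)$ times as many iterations**. We also show that the sketching term of [19] can be **deleted** from their bound, at every width and depth.

## 2 Count-Min Sketch and Adaptive Streams

A Count-Min Sketch [4] of depth $v$ and width $w$ has hash functions $h_1,\dots,h_v:[d]\to[w]$ and $m=vw$ counters. We identify a counter $c$ of row $j$ with its bucket, the set of coordinates that $h_j$ sends to it. Thus "$c\ni i$" ranges over $v$ counters. We write $a_c$ for the restriction of a vector $a$ to $c$. Squares and square roots of vectors are taken entrywise. The sketch estimates $z\in\mathbb R^d_{\ge0}$ by
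$$\hat z_i=\min_{c\ni i}\sum_{l\in c}z_l\ \ge\ z_i .$$

The classical error bound concerns a vector $z$ chosen independently of the hash functions. Inside an optimizer, the estimates determine later iterates and hence later inputs. We therefore use a bound that holds for all $z$ at once.

**Norms:** For a nonnegative vector, $\mathrm{Top}_k$ is the sum of its $k$ largest entries, or of all entries if $k>d$. Define
$$\|a\|_{(k)}=\max\{\langle a,y\rangle:\ \|y\|_\infty\le1,\ \|y\|_2^2\le k\}.$$
This is the standard interpolation norm between $\ell_2$ and $\ell_1$ [17]. We have $\|a\|_2=\|a\|_{(1)}\le\|a\|_{(k)}\le\|a\|_{(d)}=\|a\|_1$. On vectors with at most $k$ nonzero entries it equals the $\ell_1$ norm.

**Uniform Sketch Error:** The *congestion* of the hash functions is
$$\kappa_k=\max_{I\subseteq[d],\ 1\le|I|\le k}\ \frac{|I|}{\max_j|h_j(I)|}\ \in[1,k].$$
Lemma A.3 shows that every $z\ge0$ satisfies
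$$\mathrm{Top}_k\big(\sqrt{\hat z}\big)\le3\kappa_k\,\|\sqrt z\|_{(k)} .$$

## 3 Intuition

This section is informal and is not used in the proofs.

**A few noisy coordinates can slow many others:** Noise on $s\le w$ coordinates fills about $s$ counters in each row. About $d(s/w)^v$ coordinates then find all their counters filled, and their learning rates drop. This number reaches $k$ when $s\approx w(k/d)^{1/v}$. The noise is then amplified by $k/s$, which is of order
$$\rho:=\frac kw\Big(\frac{2d}{k}\Big)^{1/v}.$$

**A larger learning rate does not repair this:** A coordinate with an unshared counter still takes steps of full length. On a suitable non-convex landscape, those steps carry it uphill at a rate proportional to the squared step length. Its ascent cancels the descent of the slowed coordinates, so their gradient stays large.

## 4 Count-Min Sketch Optimizer

We study the update analyzed in the appendix of [19]. It has no first moment and no bias correction, and it decays every counter at every step.

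> **Algorithm 1: Count-Min Sketch Adam ($\beta_1=0$)**
>
> Choose a learning rate $\eta>0$, a decay rate $\beta\in[0,1)$ and a stabilizer $\epsilon>0$. Set $S_{0,c}=0$.
>
> For $t=1,\dots,T$, given a stochastic gradient $g_t$ at $x_t$:
> 1. $S_{t,c}=\beta S_{t-1,c}+(1-\beta)\|g_{t,c}\|_2^2$ for each counter $c$.
> 2. $D_{t,i}=\epsilon+\min_{c\ni i}\sqrt{S_{t,c}}$.
> 3. $x_{t+1,i}=x_{t,i}-\eta\,g_{t,i}/D_{t,i}$.

Write $\alpha=1-\beta$. Then $D_t=\epsilon+\sqrt{\hat z_t}$, where $z_0=0$ and $z_t=\beta z_{t-1}+\alpha g_t^2$. An injective hash function gives the uncompressed optimizer.

## 5 Theoretical Analysis

We assume that $f(x_1)-\inf f\le\Delta$ and that, for some $L\in\mathbb R^d_{\ge0}$ and all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\sum_iL_i(y_i-x_i)^2 .$$
Ordinary smoothness is the case of equal $L_i$. Given the hash functions and the past, $g_t$ has mean $\nabla f(x_t)$, and its $i$-th entry has variance at most $\sigma_i^2$. Unless stated otherwise, expectations are taken with the hash functions fixed. Our error measure is
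$$\mathcal E_k=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_{(k)},\qquad 1\le k\le d.$$

For $\Lambda,\bar\sigma,\Delta>0$, let $\mathcal P$ be the class of such problems with $\mathrm{Top}_k(L)\le\Lambda$ and $\|\sigma\|_{(k)}\le\bar\sigma$. "Large $T$" means that $T$ exceeds a fixed polynomial in $d$, $m$, $\Lambda\Delta/\bar\sigma^2$ and $\bar\sigma^2/(\Lambda\Delta)$. A sketch is *nontrivial* if at least one of its hash functions is not constant.

**Theorem 5.1 (Tight trade-off).** *Let $d\ge2$. For large $T$, with absolute implied constants,*
$$\min_h\ \inf_{\eta,\beta,\epsilon}\ \sup_{\mathcal P}\ \mathcal E_k=\Theta\Bigg(\Big(\frac{\pi^2\Lambda\Delta\bar\sigma^2}{T}\Big)^{1/4}\Bigg),$$
*where $h$ ranges over nontrivial sketches and the factor $\pi$ is as follows.*

1. *Among sketches of any shape with at most $m\ge2$ counters, $\pi=\min\{k,\ 1+k\log_2(2d/k)/m\}$.*
2. *Among sketches of depth $2\le v\le\log_2(2d/k)$ and width $2\le w\le k$, $\pi=\min\{k,\rho\}$.*
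3. *Among sketches of depth one and width $2\le w\le d$, $\pi=\min\{k,d/w\}$.*

The uncompressed optimizer has $\pi=1$, so $\pi^2$ is the factor by which compression increases the number of iterations. The theorem combines the next three results. The first holds for every $T$ and all hyperparameters. To state it, put
$$G_T=\sqrt{2\|L\|_\infty\Delta}+\eta T\|L\|_\infty\sqrt{d/\alpha},\qquad \chi=1+\frac1{\alpha T}\ln\Big(1+\frac{\|\sigma\|_2^2+G_T^2}{\epsilon^2}\Big),$$
$$B=v^2\min\Big\{\sqrt\alpha\,\|\sigma\|_{(w)},\ \frac{\alpha\|\sigma\|_2^2}{\epsilon}\Big\},\qquad Q_n=\frac{\Delta}{\eta T}+\chi\big(\eta\,\mathrm{Top}_n(L)+B\big).$$

**Theorem 5.2 (Upper bound).** *The following hold for arbitrary hash functions.*

*(a) For every $k$,*
$$\mathcal E_k\le9\sqrt{Q_m\big(\kappa_k\|\sigma\|_{(k)}+k\epsilon\big)}+51\,\kappa_kQ_m .$$

*(b) If $k\epsilon\ge\max\{\|\sigma\|_{(k)},\,12\eta\,\mathrm{Top}_k(L)\}$ and $\epsilon\ge\sqrt\alpha\|\sigma\|_2$, then (a) holds with $Q_k$ in place of $Q_m$.*

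*(c) Let $\sigma^h_i=\min_{c\ni i}\|\sigma_c\|_2$ and $\mu=v\max_c|c|$. Then*
$$\mathcal E_d\le5\sqrt{Q_m(\|\sigma^h\|_1+d\epsilon)}+17\mu Q_m .$$

**Theorem 5.3 (Random hashing).** *Let $v\ge2$. Suppose that the rows are independent and that each has uniform, $k$-wise independent values. If $K\ge8\max\{1,\rho,\ln(w/k)\}$, then $\Pr[\kappa_k>K]\le2e^{-vK}$.*

**Theorem 5.4 (Lower bound).** *Fix a nontrivial sketch and let*
$$\gamma_*=\max\{1,\min\{k,\ k\log_2(2d/k)/m\}\}.$$
*If $v\le\log_2(2d/k)$, one may instead take $\gamma_*=\max\{1,\min\{k,\rho\}\}$. For large $T$ and all $\eta,\beta,\epsilon$, there is a problem with gap at most $\Delta$, $\|L\|_1\le\Lambda$ and $\|\sigma\|_1\le\bar\sigma$ on which*
$$\mathcal E_k=\Omega\big((\gamma_*^2\Lambda\Delta\bar\sigma^2/T)^{1/4}\big).$$

All proofs are in the Appendix. We now compare with [19, Theorem 5.1]. For $\eta\le\epsilon/(2\|L\|_\infty)$, $\sqrt\alpha\le\epsilon/(4G)$ and depth $\Theta(\log(dT/\delta))$, it states that with probability $1-\delta$,
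$$\min_t\mathbb E\|\nabla f(x_t)\|_2^2\le O\Big(\frac{\Delta}{\eta T}+\|\sigma\|_2^2+\frac Mw\Big).$$
Here $M=G^3d^2\sqrt\alpha/\epsilon^2$ when each gradient entry is bounded by $G$. Their proof uses this bound for the stochastic gradients as well. In that setting the last term is unnecessary.

**Proposition 5.5.** *Suppose that $\eta\le\epsilon/(2\|L\|_\infty)$ and that $\|g_{t,c}\|_2\le\Gamma$ almost surely for all $t$ and $c$. For every sketch and every $\beta$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_2^2\le4(\Gamma+\epsilon)\Big[\frac{\Delta}{\eta T}+\Big(\frac{\eta\|L\|_\infty}{\epsilon^2}+\frac{\alpha\Gamma^2}{\epsilon^3}\Big)\|\sigma\|_2^2\Big].$$

If the entries are bounded by $G$, one can take $\Gamma=G\max_c\sqrt{|c|}$.

**Discussion:** At $k=1$ the congestion is one. For large $T$, every sketch then attains the classical SGD bound $O((\|L\|_\infty\Delta\|\sigma\|_2^2/T)^{1/4})$ [8]. At $k=d$, the iteration count grows by $\Theta((d/m)^2)$ for $m\le d$.

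Depth matters between these extremes. At $k=w$, in the range of Theorem 5.1(2), the loss is of order $\min\{w^2,(2d/w)^{2/v}\}$. A depth logarithmic in the compression ratio $d/w$ therefore suffices. The event in Theorem 5.3 involves only the hash functions, so one draw serves all objectives and all horizons.

Spring et al. motivate sketching by power laws observed during training. If the noise follows a power law, a small sketch of constant depth suffices even in $\ell_1$.

**Corollary 5.6.** *Suppose that the $i$-th largest entry of $\sigma$ is at most $\bar\sigma i^{-p}$, where $1<p<v$, and that $w\ge d^{1/p}$. Draw the rows from a universal family, independently of each other and of the problem. Let $\Lambda=\mathrm{Top}_m(L)>0$, $\eta=\sqrt{\Delta/(\Lambda T)}$, $\alpha=T^{-3/4}$ and $\epsilon=\bar\sigma/d$. For large $T$,*
$$\mathbb E_h\,\mathcal E_d=O_{p,v}\big((\Lambda\Delta\bar\sigma^2/T)^{1/4}\big).$$

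The lower bound concerns Algorithm 1 with constant hyperparameters, and not all algorithms with limited memory. Its hard problem depends on the hash functions and the hyperparameters. We count only counters as memory. The hash functions of Theorem 5.3 take a further $O(vk)$ words when $w$ is a power of two.

## 6 Related Work

**Shared Accumulators:** The closest results are those of Xie, Mohamadi and Li [21] on blockwise Adam with $\beta_1=0$, and of Nguyen and Nguyen [18] on Subset-Norm step sizes. Both use one partition and allow unbounded gradients. The first normalizes by block size and bounds a block-dependent norm. The second gives high-probability $\ell_2$ bounds under sub-Gaussian noise. For an injective hash function and $k=d$, Theorem 5.2(a) recovers the form of the bound in [21]. SM3 [1] takes a minimum over overlapping accumulators. It has a convex regret bound, and a federated variant has a non-convex analysis under bounded gradients [13]. MicroAdam [16] instead compresses gradients with error feedback. We know of no earlier matching bounds in terms of width and depth.

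| Second moment | Counters | Order of relative iteration count |
|---|---|---|
| Uncompressed | $d$ | $1$ |
| Depth one | $m\le d$ | $\min\{k,d/m\}^2$ |
| Depth $v$, as in Theorem 5.1(2) | $vw$ | $\min\{k,(k/w)(2d/k)^{1/v}\}^2$ |
| Best shape | $m$ | $\min\{k,1+k\log(2d/k)/m\}^2$ |

**Analysis of Adaptive Methods:** Our upper bound uses the predictable step size of Ward et al. [20] and a logarithmic potential as in Défossez et al. [6]. It also uses the self-bounding of denominators from [14, 21]. The coordinate-wise assumptions follow Jiang et al. [10]. We extend these tools to overlapping counters through the congestion.

**Lower Bounds:** Fitting a function to the steps of an optimizer appears in [7, 10]. Kim and Fan [11] use a control coordinate to offset the descent of other coordinates, in a dimension that grows with $T$. We use that idea in fixed dimension. Our control coordinate is driven by position-dependent noise, a mechanism known in statistical physics [2].

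**Sketching and Group Testing:** Adaptive inputs can break the usual guarantees of the signed Count-Sketch [3]. For nonnegative inputs, uniform guarantees are connected to expanders and list-disjunct matrices [9, 15]. Theorem 5.3 is a union bound of the kind used for random expanders. Lemma A.4 adapts the counting bound for list group testing (see [5, 9]).

## 7 Conclusion and Future Work

We determined the worst-case cost of storing Adam's second moment in a Count-Min Sketch, in a scale of norms from $\ell_2$ to $\ell_1$. Random hashing at logarithmic depth is optimal among these sketches, and it can be polynomially better than a single partition. We have not treated a sketched first moment. It also remains to prove the lower bound for a problem fixed before the hash functions are drawn, and to find the tight rate for small $T$.

## A Appendix

**Notation:** Let $\nabla_t=\nabla f(x_t)$, $\xi_t=g_t-\nabla_t$ and $u_{t,i}=g_{t,i}/D_{t,i}$. We write $\mathbb E_t$ for expectation given the history before $g_t$, and $\operatorname{avg}X_t=\frac1T\sum_{t\le T}\mathbb EX_t$. An unmarked norm is Euclidean. The supporting lemmas follow the main proofs. By Lemma A.1, $\|\nabla_t\|\le G_T$, so all expectations below are finite.

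### Proof of Theorem 5.2

**First-order term:** Put $D_{t,c}=\epsilon+\sqrt{S_{t,c}}$. The following quantities are known before $g_t$ is drawn:
$$\tilde D_{t,c}=\epsilon+\sqrt{\beta S_{t-1,c}+\alpha\|\nabla_{t,c}\|^2+\alpha\|\sigma_c\|^2},\qquad \tilde D_{t,i}=\min_{c\ni i}\tilde D_{t,c},\qquad P_t=\sum_i\frac{\nabla_{t,i}^2}{\tilde D_{t,i}} .$$
The triangle inequality gives
$$(D_{t,c}-\tilde D_{t,c})^2\le\alpha(\|\xi_{t,c}\|^2+\|\sigma_c\|^2).\tag{1}$$
Since $1/D_{t,i}$ and $1/\tilde D_{t,i}$ are maxima over the same counters,
$$|1/D_{t,i}-1/\tilde D_{t,i}|\le\sum_{c\ni i}|1/D_{t,c}-1/\tilde D_{t,c}|.$$
Apply Cauchy–Schwarz within each bucket and then under $\mathbb E_t$, followed by $ab\le a^2/(2v)+vb^2/2$:
$$\begin{aligned}
\big|\mathbb E_t\langle\nabla_t,u_t\rangle-P_t\big|
&\le\sum_c\frac{\|\nabla_{t,c}\|}{\tilde D_{t,c}}\,\mathbb E_t\Big[|D_{t,c}-\tilde D_{t,c}|\frac{\|g_{t,c}\|}{D_{t,c}}\Big]\\
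&\le\sum_c\frac{\|\nabla_{t,c}\|}{\tilde D_{t,c}}\sqrt{2\alpha}\,\|\sigma_c\|\Big(\mathbb E_t\frac{\|g_{t,c}\|^2}{D_{t,c}^2}\Big)^{1/2}\\
&\le\frac1{2v}\sum_c\frac{\|\nabla_{t,c}\|^2}{\tilde D_{t,c}}+v\sum_c\frac{\alpha\|\sigma_c\|^2}{\tilde D_{t,c}}\,\mathbb E_t\frac{\|g_{t,c}\|^2}{D_{t,c}^2}.
\end{aligned}$$
Each coordinate lies in $v$ buckets, so the first term is at most $P_t/2$. In the second term,
$$\alpha\|\sigma_c\|^2/\tilde D_{t,c}\le\min\{\sqrt\alpha\|\sigma_c\|,\ \alpha\|\sigma_c\|^2/\epsilon\}.$$
By Lemmas A.1 and A.2(iv), the average of that term is at most $\chi B$.

Let $\bar P=\operatorname{avg}P_t$ and $U_i=\operatorname{avg}u_{t,i}^2$. Summing the smoothness inequality over $t$ gives
$$\frac{\bar P}2\le\frac{\Delta}{\eta T}+\chi B+\frac\eta2\sum_iL_iU_i.\tag{2}$$

**Second-order term:** Lemma A.1 for singletons gives $U_i\le\chi$. Since $\|u_t\|^2\le\sum_c\|g_{t,c}\|^2/D_{t,c}^2$, the same lemma for buckets gives $\sum_iU_i\le m\chi$. Therefore $\sum_iL_iU_i\le\chi\,\mathrm{Top}_m(L)$, and $\bar P\le2Q_m$.

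Now assume the conditions of (b). By (1),
$$\mathbb E_t|D_{t,i}-\tilde D_{t,i}|\le\sqrt\alpha\,\mathbb E_t\sqrt{\|\xi_t\|^2+\|\sigma\|^2}\le\sqrt2\,\epsilon .$$
Also $1/D_{t,i}\le(1+|D_{t,i}-\tilde D_{t,i}|/\epsilon)/\tilde D_{t,i}$. Hence $\mathbb E_t[1/D_{t,i}]\le3/\tilde D_{t,i}$.

When $\sigma_i>\epsilon$, use $U_i\le\chi$. Otherwise use $u_{t,i}^2\le2\xi_{t,i}^2/\epsilon^2+2\nabla_{t,i}^2/(\epsilon D_{t,i})$. With Lemma A.2(iii), this gives
$$\sum_iU_i\le2\chi\sum_i\min\{1,\sigma_i^2/\epsilon^2\}+6\bar P/\epsilon\le2\chi k+6\bar P/\epsilon .$$
Every entry of $L$ outside the $k$ largest is at most $\mathrm{Top}_k(L)/k$. Thus
$$\frac\eta2\sum_iL_iU_i\le\frac\eta2\mathrm{Top}_k(L)\Big(\chi+\frac1k\sum_iU_i\Big)\le\frac32\eta\chi\,\mathrm{Top}_k(L)+\frac{\bar P}4 .$$
By (2), $\bar P\le6Q_k$. In both cases $\bar P\le6Q$, where $Q$ is $Q_m$ or $Q_k$ as appropriate.

**Size of the denominators:** Define nonnegative vectors by
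$$a_t^2=\sum_{s\le t}\alpha\beta^{t-s}\nabla_s^2,\qquad e_t^2=\sum_{s\le t}\alpha\beta^{t-s}\xi_s^2,\qquad z_t^*=z_t+a_t^2+\sigma^2,\qquad D_t^*=\epsilon+\sqrt{\widehat{z_t^*}} .$$
For $s\le t$ we have $z_t^*\ge\beta^{t-s}(\beta z_{s-1}+\alpha\nabla_s^2+\alpha\sigma^2)$. The sketch estimate is monotone and positively homogeneous, so $D^*_{t,i}\ge\beta^{(t-s)/2}\tilde D_{s,i}$. It follows that
$$\sum_i\frac{\nabla_{t,i}^2}{D^*_{t,i}}\le P_t,\qquad\sum_i\frac{a_{t,i}^2}{D^*_{t,i}}\le\sum_{s\le t}\alpha\beta^{(t-s)/2}P_s .$$
Let $\bar D=\operatorname{avg}\mathrm{Top}_k(D_t^*)$ and $\bar A=\operatorname{avg}\|a_t\|_{(k)}$. Lemma A.2(i), Cauchy–Schwarz and $\alpha/(1-\sqrt\beta)\le2$ give
$$\mathcal E_k^2\le\bar P\bar D,\qquad\bar A^2\le2\bar P\bar D.\tag{3}$$

Minkowski's inequality gives $\sqrt{z_t^*}\le2a_t+e_t+\sigma$. Lemma A.2(ii) and Jensen's inequality give $\mathbb E\|e_t\|_{(k)}\le\|\sigma\|_{(k)}$. By Lemma A.3 and (3),
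$$\bar D\le k\epsilon+6\kappa_k\|\sigma\|_{(k)}+6\kappa_k\bar A\le k\epsilon+6\kappa_k\|\sigma\|_{(k)}+\bar D/2+36\kappa_k^2\bar P .$$
Hence $\mathcal E_k^2\le\bar P(2k\epsilon+12\kappa_k\|\sigma\|_{(k)}+72\kappa_k^2\bar P)$. Substituting $\bar P\le6Q$ proves (a) and (b).

For (c), take $k=d$ and let $c(i)$ be a counter attaining $\sigma_i^h$. Then
$$D^*_{t,i}\le\epsilon+2\|a_{t,c(i)}\|+\|e_{t,c(i)}\|+\sigma_i^h .$$
We have $\mathbb E\|e_{t,c(i)}\|\le\sigma_i^h$ and $\sum_i\|a_{t,c(i)}\|\le\sum_c|c|\,\|a_{t,c}\|_1\le\mu\|a_t\|_1$. Thus $\bar D\le d\epsilon+2\|\sigma^h\|_1+2\mu\bar A$. By (3), $\bar D\le2d\epsilon+4\|\sigma^h\|_1+8\mu^2\bar P$, and (c) follows from $\mathcal E_d^2\le\bar P\bar D$. ∎

### Proof of Theorem 5.3

If $\kappa_k>K$, some set of size $n\in(K,k]$ occupies at most $s=n/K$ buckets in every row. Since $K\ge8\rho\ge8k/w$, we have $1<s\le w/8$. For fixed $n$, a union bound over the set and the buckets bounds the probability by
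$$\Big[\frac{ed}n\Big(\frac sw\Big)^v\Big(\frac{ew}s\Big)^{v/K}\Big]^n .$$
Put $y=n/k\le1$. The conditions on $K$ give
$$\frac dn\Big(\frac sw\Big)^v\le\frac{y^{v-1}}{8^v},\qquad\Big(\frac{ew}s\Big)^{1/K}=\Big(\frac{eKw}{ky}\Big)^{1/K}\le(8e^2)^{1/8}y^{-1/8}\le1.7\,y^{-1/8}.$$
As $v\ge2$, the bracket is at most $e(1.7/8)^v\le e^{-v}$. Summing over $n>K$ proves the claim. ∎

### Proof of Theorem 5.4

**Normalization:** Divide $z_t$ by $1-\beta^T$, and divide $\eta$ and $\epsilon$ by $\sqrt{1-\beta^T}$. This leaves the iterates unchanged, and we keep the same names. We have $t/T\le(1-\beta^t)/(1-\beta^T)\le1$ for $t\le T$. So if $|g_{s,i}|\le G$ for all $s\le t$, then $\sqrt{z_{t,i}}\le G$. If $|g_{s,i}|=G$ for all $s\le t$, then also $\sqrt{z_{t,i}}\ge G\sqrt{t/T}$.

Put $L_0=\Lambda/2$, $\sigma_0=\bar\sigma/2$ and $b=\eta\min\{1,\sigma_0/\epsilon\}$. For $0<G\le\sigma_0$,
$$\frac{\eta G}{\epsilon+G\sqrt{t/T}}\le b\sqrt{T/t},\qquad\frac{\eta\sigma_0}{\epsilon+\sigma_0}\ge\frac b2.\tag{4}$$
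Take $i_0$, $R$, $I$ and $\gamma=|I|/|R|$ from Lemma A.4, and the constant $c_0$ from Lemma A.5. Set
$$q=\sqrt{c_0L_0\Delta/(8T)},\qquad\tau=\sqrt{\gamma q\sigma_0}.$$
It suffices to show that $\mathcal E_k\ge\tau/140$. For large $T$, the ratio $\omega=\tau/\sigma_0$ satisfies $\omega\le1/2$ and $T\omega^2\ge20$. Both constructions start at $x_1=0$.

**Long steps, $L_0b\sigma_0\ge\tau^2$:** Let $r=b/\omega$ and $f(x)=-\tau r\cos(x_{i_0}/r)$. The initial gap is zero, and the curvature is at most $\tau/r\le L_0$. The oracle returns $\pm\sigma_0$ in coordinate $i_0$, with the correct mean, and zero elsewhere.

Write $\theta_t=x_{t,i_0}/r$ and $V_t=\sin^2\theta_t$. The angle moves by $\pm\zeta_t$, where $\zeta_t$ is deterministic. By (4), $\omega/2\le\zeta_t\le\sqrt2\,\omega$ for $t\ge T/2$. The sign of the oracle has mean $\omega\sin\theta_t$, so for these $t$,
$$\mathbb E_tV_{t+1}-V_t=(1-2V_t)\sin^2\zeta_t-\omega V_t\cos\theta_t\sin2\zeta_t\ge\omega^2(1/5-7V_t).$$
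Here we used $0.9\zeta_t\le\sin\zeta_t\le\zeta_t$. Sum over $T/2\le t\le T$ and use $0\le V_t\le1$ to get
$$\sum_t\mathbb EV_t\ge(T/10-\omega^{-2})/7\ge T/140.$$
Since $\|\nabla_t\|_{(k)}=\tau|\sin\theta_t|\ge\tau V_t$, this case is complete.

**Short steps, $L_0b\sigma_0<\tau^2$:** Now $b<\gamma q/L_0$ and $L_0b\le\sigma_0$. Take $\varphi$ from Lemma A.5 and define
$$F(x)=\varphi(x_{i_0})-\frac{\tau}{|I|}\sum_{i\in I}x_i .$$
We first run the algorithm on $F$. Coordinate $i_0$ uses the oracle of Lemma A.5. Each coordinate in $R$ receives $\pm\sigma_0/|R|$ with the correct mean, which is possible because $\tau/|I|\le\sigma_0/|R|$. All other coordinates receive their exact derivatives. Thus $\|\sigma\|_1\le\bar\sigma$. Each $|g_{t,i}|$ is determined by $x_t$, so the denominators are known before $g_t$ is drawn.

One counter of $i_0$ contains no element of $R\cup I$. The estimate for $i_0$ is therefore exact, and Lemma A.5 applies to that coordinate.

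Every counter of each $i\in I$ meets $R$, so $D_{t,i}\ge\epsilon+(\sigma_0/|R|)\sqrt{t/T}$. By (4), the increment of the linear part of $F$ at step $t$ has conditional mean at least
$$-\frac{\tau^2|R|}{|I|\sigma_0}\,b\sqrt{T/t}=-qb\sqrt{T/t}.$$
Only coordinates in $I\cap R$ make this increment random. Each of them moves by at most $b\sqrt{T/t}$, so the conditional variance is at most $\tau^2b^2T/t$. Adding the two parts of $F$ gives, for $t\le T$,
$$F(x_{t+1})\ge c_0L_0b^2t-2qb\sqrt{tT}-b\sigma_0+Z_t\ge-\Delta/8-b\sigma_0+Z_t .$$
The last step minimizes a quadratic in $b\sqrt t$. Here $Z$ is a martingale with $Z_0=0$ and $\mathbb EZ_T^2\le2\tau^2b^2T(2+\ln T)$.

Since $b<\gamma q/L_0$, we have $b\sigma_0=O(T^{-1/2})$ and $\mathbb EZ_T^2=O(T^{-1/2}\ln T)$, uniformly in $\eta,\beta,\epsilon$. For large $T$, Kolmogorov's maximal inequality shows that with probability at least $1/2$,
$$F(x_t)\ge-\Delta/2\quad\text{for all }t\le T.\tag{5}$$

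It remains to make the objective bounded below. Let $H(0)=0$ and $H'(y)=\min\{1,\max\{0,y/\Delta+3/2\}\}$. Put $f=H\circ F$, and multiply the oracle by $H'(F(x))$. The new oracle is unbiased, its variances are no larger, and $f(0)-\inf f\le\Delta$.

On any line with direction $y$, the derivative of $f$ is Lipschitz. Using $|\varphi'|\le\tau$, the second derivative is almost everywhere bounded in absolute value by
$$L_0y_{i_0}^2+\frac{\langle\nabla F,y\rangle^2}{\Delta}\le\Big(L_0+\frac{2\tau^2}\Delta\Big)y_{i_0}^2+\frac{2\tau^2}{\Delta|I|}\sum_{i\in I}y_i^2 .$$
So $\|L\|_1\le L_0+4\tau^2/\Delta\le\Lambda$ for large $T$. On event (5), the runs on $f$ and $F$ coincide, and $\|\nabla f(x_t)\|_{(k)}\ge\tau$ because $|I|\le k$. Hence $\mathcal E_k\ge\tau/2$. ∎

### Proof of Theorem 5.1

The problems in Theorem 5.4 belong to $\mathcal P$. This gives all three lower bounds.

For the upper bounds, take $\eta=\sqrt{\Delta/(\Lambda T)}$, $\alpha=T^{-3/4}$ and $\epsilon=\bar\sigma/k$. The conditions of Theorem 5.2(b) hold for large $T$. Uniformly over $\mathcal P$, we have $\chi=1+O(T^{-1/4}\ln T)$ and $B=O(T^{-3/4})$. Thus $Q_k\le(2+o(1))\sqrt{\Lambda\Delta/T}$, and for large $T$,
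$$\mathcal E_k\le19\,(\kappa_k^2\Lambda\Delta\bar\sigma^2/T)^{1/4}.$$

It remains to find hash functions with $\kappa_k=O(\pi)$. Recall that $\kappa_k\le k$ always. Part 2 follows from Theorem 5.3 with $K=8\rho$. For part 3, a balanced partition has $\kappa_k\le\lceil d/w\rceil$.

For part 1, let $\lambda=\log_2(2d/k)\ge1$ and $v=\lceil\lambda\rceil+1\le3\lambda$. If $m<2v$, then $\pi\ge k/6$ and any sketch will do. Otherwise take $w=\min\{2k,\lfloor m/v\rfloor\}$. Then $\ln(w/k)<1$ and $\rho\le2k/w\le\max\{1,12k\lambda/m\}$, so Theorem 5.3 applies. ∎

### Proof of Proposition 5.5

Let $D'_{t,i}=\epsilon+\min_{c\ni i}\sqrt{\beta S_{t-1,c}+\alpha\|\nabla_{t,c}\|^2}$. Both $\|g_{t,c}\|$ and $\|\nabla_{t,c}\|$ lie in $[0,\Gamma]$, so $|D_{t,i}-D'_{t,i}|\le\sqrt\alpha\,\Gamma$. Smoothness, $g_{t,i}^2\le2\nabla_{t,i}^2+2\xi_{t,i}^2$ and the condition on $\eta$ give
$$f(x_{t+1})\le f(x_t)-\frac\eta2\sum_i\frac{\nabla_{t,i}^2}{D_{t,i}}-\eta\sum_i\frac{\nabla_{t,i}\xi_{t,i}}{D_{t,i}}+\frac{\eta^2\|L\|_\infty\|\xi_t\|^2}{\epsilon^2}.$$
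We have $\mathbb E_t[\nabla_{t,i}\xi_{t,i}/D'_{t,i}]=0$, and
$$|\nabla_{t,i}\xi_{t,i}|\,\Big|\frac1{D_{t,i}}-\frac1{D'_{t,i}}\Big|\le\frac{|\nabla_{t,i}\xi_{t,i}|\sqrt\alpha\,\Gamma}{\epsilon D_{t,i}}\le\frac{\nabla_{t,i}^2}{4D_{t,i}}+\frac{\alpha\Gamma^2\xi_{t,i}^2}{\epsilon^3}.$$
Take expectations, sum over $t$, and use $D_{t,i}\le\Gamma+\epsilon$. ∎

### Proof of Corollary 5.6

Comparison with an integral gives $\sum_l\min\{1,\sigma_l^2/\lambda^2\}\le2(\bar\sigma/\lambda)^{1/p}$ for $\lambda>0$. If $\sigma_i^h>\sigma_i+\lambda$, then in every row the other coordinates in the bucket of $i$ contribute at least one to this sum. Markov's inequality and independence of the rows give
$$\Pr[\sigma_i^h>\sigma_i+\lambda]\le(\lambda_0/\lambda)^{v/p},\qquad\lambda_0=\bar\sigma(2/w)^p .$$
Integrating, $\mathbb E_h\|\sigma^h\|_1\le\|\sigma\|_1+d\lambda_0v/(v-p)=O_{p,v}(\bar\sigma)$. The quantity $Q_m$ does not depend on the draw and is $O(\sqrt{\Lambda\Delta/T})$ for large $T$. Apply Theorem 5.2(c), Jensen's inequality and $\mu\le vd$. ∎

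### Lemmas

**Lemma A.1.** *For $t\le T$ we have $\|\nabla_t\|\le G_T$. For every $C\subseteq[d]$,*
$$\operatorname{avg}\frac{\|g_{t,C}\|^2}{\epsilon^2+\sum_{i\in C}z_{t,i}}\le\chi .$$

*Proof.* Let $\phi=f-\inf f$. Smoothness gives $\|\nabla f\|^2\le2\|L\|_\infty\phi$, and hence
$$\sqrt{\phi(y)}\le\sqrt{\phi(x)}+\sqrt{\|L\|_\infty/2}\,\|y-x\|.$$
Each step has length at most $\eta\sqrt{d/\alpha}$, because $D_{t,i}\ge\sqrt\alpha|g_{t,i}|$. This proves the first claim.

Let $W_t=\epsilon^2+\sum_{i\in C}z_{t,i}$. The recursion gives $\|g_{t,C}\|^2=W_t-\epsilon^2+\frac\beta\alpha(W_t-W_{t-1})$. Using $1-1/y\le\ln y$,
$$\|g_{t,C}\|^2/W_t\le1+\tfrac\beta\alpha\ln(W_t/W_{t-1}).$$
Sum over $t$ and apply Jensen's inequality, with $W_0=\epsilon^2$ and $\mathbb EW_T\le\epsilon^2+\|\sigma\|^2+G_T^2$. ∎

**Lemma A.2.** *Let $a\in\mathbb R^d$, and put $N_a(\lambda)=\sum_i\min\{1,a_i^2/\lambda^2\}$ for $\lambda>0$.*

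*(i) If $D$ is a positive vector, then $\|a\|_{(k)}^2\le\mathrm{Top}_k(D)\sum_ia_i^2/D_i$.*

*(ii) The map $z\mapsto\|\sqrt z\|_{(k)}$ is nondecreasing and concave on $\mathbb R_{\ge0}^d$.*

*(iii) If $k\lambda\ge\|a\|_{(k)}$, then $N_a(\lambda)\le k$.*

*(iv) Summing over the buckets of one row, $\sum_c\|a_c\|\le\|a\|_{(w)}$.*

*Proof.* Call $y$ feasible if it satisfies the constraints in the definition of the norm.

(i) Every feasible $y$ has $\sum_iy_i^2D_i\le\mathrm{Top}_k(D)$. Apply Cauchy–Schwarz.

(ii) The map is the maximum of $\sum_i\sqrt{z_ip_i}$ over the convex set $\{p\in[0,1]^d:\sum_i p_i\le k\}$. This function is nondecreasing in $z$ and jointly concave in $(z,p)$.

(iii) Assume $a\ge0$, and let $y_i=\min\{1,a_i/\lambda\}$ and $n=\|y\|^2=N_a(\lambda)$. Then $\langle a,y\rangle\ge\lambda n$. If $n>k$, the feasible vector $y\sqrt{k/n}$ gives $\|a\|_{(k)}\ge\lambda\sqrt{kn}>k\lambda$, a contradiction.

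(iv) Take $y_c=a_c/\|a_c\|$ on each bucket where $a_c\ne0$, and zero elsewhere. ∎

**Lemma A.3.** *Every $z\ge0$ satisfies $\mathrm{Top}_k(\sqrt{\hat z})\le3\kappa_k\|\sqrt z\|_{(k)}$.*

*Proof.* Assume $z\ne0$, and put $a=\sqrt z$ and $\lambda_0=\|a\|_{(k)}/k$. Let $I_\lambda=\{i:\hat z_i>\lambda^2\}$.

A counter whose value exceeds $\lambda^2$ contributes at least one to $N_a(\lambda)$. So $I_\lambda$ occupies at most $N_a(\lambda)$ buckets in each row. Applying the definition of $\kappa_k$ to a subset of $I_\lambda$ gives $\min\{k,|I_\lambda|\}\le\kappa_kN_a(\lambda)$. Therefore
$$\mathrm{Top}_k(\sqrt{\hat z})=\int_0^\infty\min\{k,|I_\lambda|\}\,d\lambda\le k\lambda_0+\kappa_k\int_{\lambda_0}^\infty N_a(\lambda)\,d\lambda\le k\lambda_0+2\kappa_k\langle a,y\rangle,$$
where $y_i=\min\{1,a_i/\lambda_0\}$. By Lemma A.2(iii), $\|y\|^2\le k$. Thus $\langle a,y\rangle\le\|a\|_{(k)}$, and the claim follows from $\kappa_k\ge1$. ∎

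**Lemma A.4.** *For every nontrivial sketch there are a coordinate $i_0$ and nonempty sets $R,I\subseteq[d]$ with the following properties.*

- *Some counter of $i_0$ is disjoint from $R\cup I$.*
- *Every counter of every $i\in I$ meets $R$.*
- *$|I|\le k$ and $|I|/|R|\ge\max\{1,\gamma_*/22\}$.*

*Proof.* Choose $i_0$ in a smallest nonempty bucket of a nonconstant row. The complement $J$ of that bucket has size $n\ge d/2$. Say that $R$ *covers* $i$ if every counter of $i$ meets $R$. Taking $I=R$ to be a singleton in $J$ gives ratio one, so it remains to obtain the ratio $\gamma_*/22$.

Let $s=\lceil m/\log_2(2d/k)\rceil$ for the first choice of $\gamma_*$, and $s=\lceil ek/\rho\rceil$ for the second. We claim that some $R\subseteq J$ with $|R|\le s$ covers at least $k/4$ elements of $J$. If $s\ge n$, take $R=J$.

Otherwise, let $\Pi$ be the number of distinct tuples $(h_1(R),\dots,h_v(R))$ over the $s$-subsets $R$ of $J$. Then $\Pi\le(2d/k)^s$:

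- For the first choice, $\Pi\le2^m\le(2d/k)^s$.
- For the second choice with $s\le w$, $\Pi\le(ew/s)^{sv}\le(2d/k)^s$.
- For the second choice with $s>w$, $\Pi\le2^{vs}\le(2d/k)^s$.

Some tuple is shared by at least $\binom ns/\Pi$ sets. They all cover the same subset of $J$, say of size $n'$, and they are all contained in it. Hence
$$(n'/n)^s\ge\binom{n'}s\Big/\binom ns\ge1/\Pi .$$
So $n'\ge nk/(2d)\ge k/4$, as claimed. Let $I$ consist of $\lceil k/4\rceil$ covered elements. Then $|I|/|R|\ge k/(4s)$. The result follows from $\lceil y\rceil\le2\max\{1,y\}$ and $8e<22$. ∎

**Lemma A.5.** *Use the normalization and notation of the proof of Theorem 5.4, and suppose that $L_0b\le\sigma_0$. There are an absolute constant $c_0>0$, a function $\varphi:\mathbb R\to\mathbb R$ and an unbiased oracle for $\varphi'$ with the following properties.*

- *$\varphi(0)=0$, $\varphi'$ is $L_0$-Lipschitz, and $|\varphi'|^2\le L_0b\sigma_0$.*
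- *The magnitude of the oracle's output is at most $\sigma_0$ and is determined by the query point.*
- *The one-dimensional iterates from $y_1=0$ satisfy $\varphi(y_{t+1})\ge c_0L_0b^2t-b\sigma_0+Y_t$ for $t\le T$. Here $Y$ is a martingale with $Y_0=0$ and increments bounded by $b\sqrt{L_0b\sigma_0}$.*

*Proof.* **Small stabilizer, $L_0\eta\ge16\epsilon$:** If $\epsilon>\sigma_0$, then $L_0b\ge16\sigma_0$, which is excluded. So $b=\eta$. Put $a=L_0b/16\ge\epsilon$, and let $y_1<\dots<y_{T+1}$ be the iterates produced by the constant gradient $-a$. Their spacing is at least $\eta a/(\epsilon+a)\ge b/2$.

On each $[y_t,y_{t+1}]$, let $\varphi'$ rise linearly from $-a$ to $3a$ at the midpoint and then fall linearly to $-a$. Elsewhere set $\varphi'=-a$. The Lipschitz constant is at most $16a/b=L_0$, and $|\varphi'|\le L_0b\le\sqrt{L_0b\sigma_0}\le\sigma_0$. With exact gradients the algorithm visits the points $y_t$. Each step raises $\varphi$ by $a(y_{t+1}-y_t)\ge L_0b^2/32$. Take $Y=0$.

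**Large stabilizer, $L_0\eta<16\epsilon$:** Put
$$G=\min\{\epsilon,\sigma_0\},\qquad r=96\sqrt{bG/L_0},\qquad\delta=\frac{bG}{1152\,r}=c_1\sqrt{L_0bG},$$
where $c_1=1/(1152\cdot96)$. Then $b=\eta G/\epsilon$ and $L_0b<16G$. It follows that $r\ge24b$, $\delta\le G$ and $\delta/r\le L_0$. Define
$$\varphi(y)=\frac\delta7\Big(y+6r\sin\frac yr\Big),\qquad\psi(y)=4y+2r\Big(1-\cos\frac yr\Big)-\frac r4\Big(1-\cos\frac{2y}r\Big).$$
Then $|\varphi'|\le\delta$, $|\varphi''|\le L_0$, $1\le\psi'\le7$ and $|\psi'''|\le4/r^2$.

Where $\cos(y/r)<-1/3$, the oracle is exact. Elsewhere it returns $\pm G$ with mean $\varphi'(y)$. All denominators lie in $[\epsilon,2\epsilon]$. The effective learning rate therefore lies in $[b/(2G),b/G]$, and it is known before the sign is drawn. Every step has length at most $b$.

In the exact region, $\varphi'\le-\delta/7$. The iterate moves to the right, and $\psi$ increases by at least $b\delta/(14G)$.

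In the noisy region, $r\psi''=1+2\cos(y/r)-2\cos^2(y/r)\ge1/9$. The step is $\pm j$ for some $j\in[b/2,b]$, and its mean has magnitude at most $b\delta/G$. Taylor's theorem and $r\ge24b$ give
$$\mathbb E_t\psi(y_{t+1})-\psi(y_t)\ge-\frac{7b\delta}G+\frac{j^2}{18r}-\frac{2j^3}{3r^2}\ge-\frac{7b\delta}G+\frac{b^2}{144r}=\frac{b\delta}G .$$

Thus $\psi(y_{t+1})\ge tb\delta/(14G)+Y'_t$, where $Y'$ is a martingale with increments bounded by $14b$. Since $\psi(y)\le4y+4r$, we have $\varphi\ge\delta\psi/28-\delta r$. Therefore
$$\varphi(y_{t+1})\ge\frac{c_1^2}{392}L_0b^2t-\frac{bG}{1152}+\frac\delta{28}Y'_t .$$
Take $Y=\delta Y'/28$. The constant $c_0=c_1^2/392$ serves in both cases. ∎
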